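# The Optimal Privacy Budget for Certifying the Fiedler Vector of a Well-Clustered Graph under Edge Flipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Edge flipping is a standard way to publish a network under local differential privacy. Mukherjee and Suppakitpaisarn analyzed spectral clustering of flipped well-clustered graphs at privacy budget $\Theta(\log n)$, and left open which graphs tolerate more noise. We answer this question for the Fiedler vector of every graph $G$ satisfying their assumptions. Consider post-processing algorithms that may abstain, must rarely return a wrong vector on any input, and must succeed on all graphs spectrally similar to $G$. The smallest budget at which such an algorithm exists is $\max\{0,\log(n\beta^2)\}\pm O(\log\log n)$, where $\beta$ is a shifted biharmonic diameter of $G$. The lower bound holds graph by graph, and a single polynomial-time algorithm attains it. Spectral clustering does not. We construct well-clustered graphs on which it misplaces a quarter of the vertices for every flipping probability between $n^{-1/4}\log^3 n$ and $1/4$, although the clusters are recoverable throughout this range.

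## 1 Introduction

Local differential privacy lets users contribute to a statistical analysis without trusting the analyst. In a social network, the sensitive data are the relationships between users. The simplest way to protect them is randomized response (Warner, 1965), or *edge flipping*, which inverts each adjacency with probability $p$. Its privacy budget is $\varepsilon=\log\frac{1-p}{p}$, so we would like $p$ to be as large as the analysis allows.

We consider spectral clustering, which splits a graph by sweeping over its Fiedler vector. Clustering after edge flipping was studied for block models by Hehir et al. (2022) and Seif et al. (2022). Mukherjee and Suppakitpaisarn (2025) moved to general well-clustered graphs and gave a stability guarantee for $p<\log n/(10n)$.

As evidence that this range cannot be extended, they exhibit graphs for which the ratio $\lambda_2/\lambda_3$ of the expected flipped Laplacian tends to one when $p=\omega(\log n/n)$. Their experiments, however, tolerate much larger $p$, and they leave a theory for such graphs to future work.

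Flipping does not change the eigenvectors of the expected Laplacian, so the eigenvalue ratio does not by itself prove a failure. This leaves two questions. How much flipping can a given graph bear? Does spectral clustering bear that much?

### 1.1 Our Contribution

Let $u_k$ be the Laplacian eigenvectors of $G$, with eigenvalues $\lambda_k$, and let $\gamma=\lambda_3-\lambda_2$. Both answers depend on the quantity

$$\beta(G)^2=\max_{i,j}\ \sum_{k\ge2}\frac{(u_k(i)-u_k(j))^2}{\max\{\gamma,\lambda_k-\lambda_2\}^2}.$$

With $\lambda_k^2$ in the denominator, the sum would be the squared biharmonic distance of Lipman et al. (2010). An eigenvector spread evenly over $m$ vertices, at distance $g$ from $\lambda_2$, contributes about $1/(mg^2)$ to the sum. Thus $\beta$ can be far smaller than $1/\gamma$.

**Theorem 1.1** (Informal version of Theorem 3.1). *Let $G$ be any well-clustered graph in the sense of Assumption 2.7. Consider algorithms that see only the flipped graph, may abstain, rarely output a wrong Fiedler vector on any input, and succeed on all graphs spectrally similar to $G$. The smallest budget at which one exists is*
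$$\varepsilon^*(G)=\max\{0,\log(n\beta(G)^2)\}\pm O(\log\log n).$$

The lower bound applies even to algorithms that know $G$ and have unlimited time. Its proof finds, inside an arbitrary well-clustered graph, a set of vertices on which a competing Fiedler vector can be hidden. The matching algorithm knows only $n$ and $p$, and it also recovers the clusters.

**Theorem 1.2** (Informal version of Theorem 4.1 and Proposition 4.2). *Under Assumption 2.7, the Fiedler vector of the flipped graph is accurate at budget*
$$\tfrac14\log n+\tfrac34\varepsilon^*(G)+O(\log\log n).$$
*In the worst case this is tight up to $O(\log\log n)$: there are well-clustered graphs on which, at such a budget, spectral clustering misplaces $n/4-o(n)$ vertices.*

The failure is a systematic bias. To second order, flipping lowers the energy of vectors supported on the sparser parts of the graph. The following table summarizes the tolerated noise under Assumption 2.7, for $p\le1/4$ and ignoring logarithms.

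| Method | Tolerated $np$ | Matching lower bound |
|---|---|---|
| Flipped Fiedler vector, by Davis and Kahan (1970) | $\gamma^2$ | |
| Flipped Fiedler vector, by Proposition 4.2 | $\gamma/\beta$ | on the graphs of Section 4 |
| Best certifying algorithm | $1/\beta^2$ | on every graph |

**Remark 1.3.** Other work changes the mechanism. Suppakitpaisarn and Mukherjee (2025) obtain a constant budget by interactive power iteration on well-clustered graphs of minimum degree $\tilde\Omega(\sqrt n)$. He et al. (2024) and Koskela et al. (2025) study further edge-private clustering mechanisms. Our bounds concern edge flipping followed by arbitrary post-processing.

**Remark 1.4.** It is known that random noise may exceed the eigengap. Zhong (2017) treats noise that is independent in the eigenbasis. Chen et al. (2021) and Cheng et al. (2021) use non-Hermitian matrices to reduce bias for low-rank signals, and the latter prove local minimax bounds. Liu et al. (2026) identify a bias caused by unequal noise variances and remove its leading term with an oracle. Here the signal is a Laplacian of rank $n-1$, and the noise is itself a Laplacian, with large, dependent diagonal entries. Our bias occurs even though every pair of vertices has the same noise variance.

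We borrow three ideas: the heat kernel argument of Nash (1958), normalization by effective resistances (Spielman and Srivastava, 2011), and cancellation of bias by complex noise, which goes back to Stefanski (1989) for Gaussian errors.

## 2 Preliminaries

### 2.1 Notation

Logarithms are natural, $\log^+x=\max\{0,\log x\}$, and $n$ is sufficiently large. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Edge-subsets and cuts.** All graphs have vertex set $V=\{1,\dots,n\}$. The random set $F_p$ contains each pair independently with probability $p$, and $G\triangle F_p$ is the flipped graph. The distance between cuts is $d_{\rm size}(S,S')=2\min\{|S\triangle S'|,|S\triangle\overline{S'}|\}$.

**Spectral graph theory.** For a pair $e=\{i,j\}$ with $i<j$, let $b_e=\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$, and let $a_e$ indicate whether $e$ is an edge of $G$. Sums and maxima over $e$ range over *all* pairs. The Laplacian is $L=\sum_e a_eb_eb_e^\top$, and $\Delta$ is the maximum degree.

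Unless stated otherwise, matrices act on $\mathbf 1^\perp$, and a scalar stands for that multiple of the identity. On this space $\sum_e b_eb_e^\top=n$. Hence $\sum_e\|Xb_e\|^2=n\|X\|_F^2$ for every operator $X$, and

$$\|X\|\le\sqrt n\,\max_e\|Xb_e\|.\tag{2.1}$$

Let $\lambda_2\le\dots\le\lambda_n\le\min\{n,2\Delta\}$ be the eigenvalues of $L$, with real orthonormal eigenvectors $u=u_2,\dots,u_n$. A *Fiedler vector* is a unit eigenvector of $\lambda_2$. We compare vectors by $\sin\angle$, which is a metric on lines.

**Definition 2.1** (Shifted biharmonic diameter). Put $\gamma=\lambda_3-\lambda_2$ and $\gamma_k=\max\{\gamma,\lambda_k-\lambda_2\}$. Define
$$\beta=\beta(G)=\max_e\Big(\sum_{k\ge2}\langle u_k,b_e\rangle^2/\gamma_k^2\Big)^{1/2},$$
with $\beta=\infty$ if $\gamma=0$.

The definition and (2.1) give

$$\max\Big\{\frac1{2\Delta},\frac1{\sqrt n\,\gamma}\Big\}\le\beta\le\frac{\sqrt2}{\gamma}.\tag{2.2}$$

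### 2.2 Edge Differential Privacy and Decoders

Let $p=1/(1+e^\varepsilon)$. Changing one edge of $G$ changes the probability of each value of $G\triangle F_p$ by a factor of at most $e^\varepsilon$. So this graph, and any post-processing of it, is $\varepsilon$-edge differentially private. Throughout, $p\le1/4$, that is, $\varepsilon\ge\log3$.

**Definition 2.2** (Certifying decoder). A *decoder* is a randomized map that receives $H\triangle F_p$ and either abstains or outputs a real unit vector $\hat u$. An output is *correct* if $\sin\angle(\hat u,v)\le0.1$ for some Fiedler vector $v$ of $H$, and *wrong* otherwise. The decoder is *certifying* if, for every graph $H$, it gives a wrong output with probability at most $0.1$.

**Definition 2.3** (Twin). Let $\gamma(G)>0$. A graph $H$ is a *twin* of $G$ if

1. $0.99\le\gamma_k(H)/\gamma_k(G)\le1.01$ for all $k$;
2. the Fiedler vectors of $H$ and $G$ satisfy $\sin\angle\le0.01$;
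3. $1/3\le\beta(H)/\beta(G)\le3$.

**Definition 2.4** (Optimal budget). A probability $p$ is *feasible for $G$* if some certifying decoder gives a correct output with probability at least $0.9$ on every twin of $G$. We let $\varepsilon^*(G)$ be the infimum of the budgets of feasible $p\le1/4$.

Certification is the analogue of honesty for confidence sets (Li, 1989). It matters because the analyst cannot inspect the private graph to check that it is well-clustered. Twins play the role of the neighborhood in a local minimax bound.

### 2.3 Spectral Clustering

The cut-ratio of $S$ is $\alpha_G(S)=e_G(S,\overline S)/(|S||\overline S|)$, where $e_G$ counts crossing edges. Let $S^*$ minimize it. The algorithm $\mathcal{SC}_2$ sorts the vertices by a Fiedler vector and returns the prefix of least cut-ratio. The unit vector

$$y_S=\frac{|\overline S|\mathbf 1_S-|S|\mathbf 1_{\overline S}}{\sqrt{n|S||\overline S|}}$$

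lies in $\mathbf 1^\perp$ and satisfies $y_S^\top Ly_S=n\alpha_G(S)$.

**Lemma 2.5** (Improved Cheeger inequality; Kwok et al., 2013). *If $\lambda_3>0$, then $n\alpha_G(\mathcal{SC}_2(G))\le C\lambda_2\sqrt{\Delta/\lambda_3}$.*

### 2.4 Concentration Inequalities

**Lemma 2.6** (Matrix Bernstein inequality; Tropp, 2012). *Let $X_e$ be independent centered real matrices with at most $n$ rows and columns, and $\|X_e\|\le R$. Suppose that $\sum_e\mathbb EX_eX_e^\top$ and $\sum_e\mathbb EX_e^\top X_e$ have norm at most $v$. Then, with probability at least $1-n^{-4}$,*
$$\Big\|\sum_eX_e\Big\|\le C\big(\sqrt{v\log n}+R\log n\big).$$

We write $N_p=\sqrt{np\log n}+\log n$.

### 2.5 Assumptions

We keep the conditions that Mukherjee and Suppakitpaisarn impose on $G$, and drop those on $p$ and on the flipped graph. Let $\eta_0$ be a sufficiently small absolute constant.

**Assumption 2.7.** The graph $G$ satisfies

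1. $\Delta\ge10\lambda_3\log n$ and $\lambda_2\ge1/10$;
2. $\eta:=\lambda_2\Delta/\lambda_3^2\le\eta_0$;
3. $|S^*|,|\overline{S^*}|\ge n/10$.

The first two conditions imply

$$\frac{\lambda_2}{\lambda_3}\le\frac{\eta}{10\log n},\qquad\gamma\ge\frac{\lambda_3}2\ge\frac{\log n}{2\eta},\qquad\beta\log n\le3\eta.\tag{2.3}$$

**Lemma 2.8.** *Under Assumption 2.7:*

*(a) every real unit vector $x$ satisfies $d_{\rm size}(\{i:x_i>0\},\mathcal{SC}_2(G))\le C(\eta+\sin^2\angle(x,u))\,n$;*

*(b) $\|u\|_\infty\le18/\sqrt n$.*

*Proof. Part (a).* For $S=S^*$ and $S=\mathcal{SC}_2(G)$, Lemma 2.5 gives
$$\sin^2\angle(y_S,u)\le n\alpha_G(S)/\lambda_3\le C\eta.$$
Every entry of $y_{S^*}$ has absolute value at least $1/(3\sqrt n)$. So the sign cut of a unit vector $z$ differs from $S^*$ in at most $9n\min_\pm\|z\pm y_{S^*}\|^2$ vertices. Apply this to $z=x$ and $z=y_{\mathcal{SC}_2(G)}$, and use the triangle inequality.

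*Part (b).* Choose the sign of $u$ so that $\langle u,y_{S^*}\rangle\ge1/2$. Then $\sum_{i\in S^*}u(i)\ge\frac12\sqrt{|S^*||\overline{S^*}|/n}$. Averaging over each side of the cut shows that $\max_iu(i)$ and $-\min_iu(i)$ are both at least $1/(6\sqrt n)$.

The heat kernel $e^{-tL}$ on $\mathbb R^n$ has nonnegative entries, so
$$0\le\frac1n+e^{-t\lambda_2}u(i)u(j)+e^{-t\lambda_3}.$$
At $t=\log n/\lambda_3$, (2.3) gives $-u(i)u(j)\le2e^{\eta/10}/n\le3/n$. Take $i$ and $j$ to be the maximizer and minimizer of $u$. ∎

## 3 Main Theorem

**Theorem 3.1.** *Let $G$ satisfy Assumption 2.7 and let $p\le1/4$.*

*(a) If $np\ge C\log n/\beta^2$, then $p$ is not feasible for $G$.*

*(b) If $np\le c/(\beta^2\log n)$, then $p$ is feasible for $G$, by a decoder that depends only on $n$ and $p$ and uses polynomially many standard matrix operations. On $G\triangle F_p$, with probability at least $1-1/n$, its output satisfies*
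$$d_{\rm size}(\{i:\hat u_i>0\},\mathcal{SC}_2(G))=O\big((\eta+np\beta^2\log n)\,n\big).$$

*Consequently, $|\varepsilon^*(G)-\log^+(n\beta^2)|\le\log\log n+O(1)$.*

**Proof Structure.** Section 3.1 shows that light flipping turns $G$ into a twin. Section 3.2 extracts from $\beta$ a vector whose energy and $\ell_1$ norm have a small product. Section 3.3 lowers the energy of that vector by an undetectable change to the twin, which proves (a). Sections 3.4 and 3.5 construct the decoder and prove (b).

### 3.1 The effect of light noise

For a graph with $\gamma>0$, put
$$M=L-\lambda_2+\gamma,\qquad\rho=\max_eb_e^\top M^{-1}b_e.$$
The eigenvalues of $M$ are $\gamma$ and $\gamma+\gamma_k$ for $k\ge3$. Therefore

$$\beta/2\le\max_e\|M^{-1}b_e\|\le\beta,\qquad\rho\le\min\{\sqrt2\beta,\,2/\gamma\}.\tag{3.1}$$

**Lemma 3.2.** *Let $E=\sum_e\xi_eb_eb_e^\top$, where the $\xi_e$ are independent, real and centered, with $|\xi_e|\le2$ and variance at most $8q$. Put $\delta=C_0\sqrt{\rho/\gamma}\,N_q$ for a suitable absolute constant $C_0$, and suppose $\delta\le1/2$. With probability at least $1-1/n$:*

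*(a) $\|M^{-1/2}EM^{-1/2}\|\le\delta$;*

*(b) $\|(M+E)^{-1}b_e-M^{-1}b_e\|\le2\delta\|M^{-1}b_e\|$ for all $e$;*

*(c) every lowest eigenvector $v$ of $M+E$ satisfies $\sin^2\angle(v,u)\le4\delta$.*

*Proof.* Put $g_e=M^{-1/2}b_e$. Then $\|g_e\|^2\le\rho$ and $\sum_eg_eg_e^\top\preceq n/\gamma$. Apply Lemma 2.6 to the matrices $\xi_eg_eg_e^\top$, with variance bound $8qn\rho/\gamma$ and norm bound $2\rho\le2\sqrt{2\rho/\gamma}$. This gives (a).

For a fixed $y$, apply it to the vectors $\xi_eg_e\langle b_e,y\rangle$, with variance bound $8qn\rho\|y\|^2$ and norm bound $2\sqrt{2\rho}\|y\|$. This gives $\|M^{-1/2}Ey\|\le\delta\sqrt\gamma\|y\|$. Take a union bound over $y=M^{-1}b_e$. Then (b) follows from
$$(M+E)^{-1}-M^{-1}=-M^{-1/2}(1+M^{-1/2}EM^{-1/2})^{-1}M^{-1/2}EM^{-1}.$$

For (c), normalize $v$. By (a),
$$(1-\delta)\gamma\,(1+\sin^2\angle(v,u))\le v^\top(M+E)v\le u^\top(M+E)u\le(1+\delta)\gamma.\qquad∎$$

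For $q\le1/4$, we can write

$$L_{G\triangle F_q}=nq+(1-2q)(L+E),\tag{3.2}$$

where $E$ is as in Lemma 3.2 and each $\xi_e$ has variance $q(1-q)/(1-2q)^2$.

**Corollary 3.3.** *If $q\le10^{-3}$ and $\delta\le10^{-5}$, then $H=G\triangle F_q$ is a twin of $G$ with probability at least $1-1/n$.*

*Proof.* By part (a), the eigenvalues of $M+E$ are within a factor $1\pm\delta$ of those of $M$. Hence $\gamma_k(H)/\gamma_k\in(1-2q)(1\pm3\delta)$, which is the first condition. Part (c) gives the second.

The eigenvalue of $M+E$ with index $k$ lies between $0.9\gamma_k(H)$ and $2.1\gamma_k(H)$. So $\beta(H)$ is between $0.9$ and $2.1$ times $\max_e\|(M+E)^{-1}b_e\|$. Part (b) and (3.1) give the third condition. ∎

### 3.2 Finding a weak spot

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{\mathbf 1,u\}^\perp$. Define

$$\Lambda=\min\big\{(x^\top Lx)\,\|x\|_1:\ \Pi x=x,\ \|x\|=1\big\}.$$

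This is the best constant in a Nash inequality of dimension four. Taking $x=u_3$ shows that $\Lambda\le\lambda_3\sqrt n$.

**Lemma 3.4.** *Under Assumption 2.7, $\beta\le C\sqrt{\log n}/\Lambda$ and $\rho\le C/\Lambda$.*

*Proof.* Fix $e$ and put $f_t=e^{-tL}\Pi b_e$. By Lemma 2.8(b),
$$\|f_0\|_1\le2+|\langle u,b_e\rangle|\,\|u\|_1\le38.$$
The heat kernel is doubly stochastic, so $\|f_t\|_1\le38$ for all $t$. Since $\Pi f_t=f_t$,
$$\frac{d}{dt}\|f_t\|^2=-2f_t^\top Lf_t\le-\frac{2\Lambda}{38}\|f_t\|^3.$$
Unless $f_t$ is identically zero, this says that $\|f_t\|^{-1}$ grows at rate at least $\Lambda/38$. In either case,

$$\|f_t\|\le\frac{38}{1+\Lambda t}.\tag{3.3}$$

Integrating in the eigenbasis gives
$$\sum_{k\ge3}\frac{\langle u_k,b_e\rangle^2}{\lambda_k}=2\int_0^\infty\|f_t\|^2dt,\qquad\sum_{k\ge3}\frac{\langle u_k,b_e\rangle^2}{\lambda_k^2}=4\int_0^\infty t\|f_t\|^2dt.$$
By (3.3), the first integral is at most $C/\Lambda$.

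Split the second integral at $T=1/\lambda_3$. The part below $T$ is at most $C\Lambda^{-2}\log(1+\Lambda T)\le C\Lambda^{-2}\log n$. For $t\ge T$, we have $\|f_t\|\le38e^{-(t-T)/T}/(\Lambda T)$, so the remaining part is at most $C\Lambda^{-2}$.

Since $\gamma_k\ge\lambda_k/2$ for $k\ge3$, this bounds the contribution of all $k\ge3$ to $\rho$ and $\beta^2$. For $k=2$, use $\langle u,b_e\rangle^2\le36^2/n$ and $\gamma\ge\Lambda/(2\sqrt n)$. ∎

### 3.3 The lower bound

**Proposition 3.5.** *Let $G$ satisfy Assumption 2.7, and let $C\log n/\beta^2\le np\le n/4$. There are $q=o(p)$ and a random graph $H_1$ such that, with $H_0=G\triangle F_q$:*

*(a) $H_0$ is a twin of $G$ with probability at least $1-1/n$;*

*(b) with probability at least $1-1/n$, every Fiedler vector $v$ of $H_1$ has $|\langle u,v\rangle|\le0.1$;*

*(c) the laws of $H_0\triangle F_p$ and $H_1\triangle F_p$ have total variation distance at most $0.1$.*

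*Proof. Construction.* Let $x$ attain $\Lambda$, and put
$$h=\|x\|_1\ge1,\qquad S=\{i:|x_i|\ge1/(2h)\},\qquad s=12\,x^\top Lx=12\Lambda/h.$$
Then $|S|\le2h^2$ and $\sum_{i\notin S}x_i^2\le1/2$. On $\mathbb R^n$, let $D=\operatorname{diag}(\mathbf 1_S)$ and $\Theta=s\,\Pi D\Pi$. We have

$$0\preceq\Theta\preceq s,\qquad\Theta u=0,\qquad x^\top\Theta x\ge s/2.\tag{3.4}$$

The matrix $\Theta$ is symmetric with zero row sums. Therefore $\Theta=\sum_e\theta_eb_eb_e^\top$, where $\theta_{\{i,j\}}=-\Theta_{ij}$.

These coefficients are small because $\Theta$ is nearly diagonal. Indeed, let $P=I-\Pi$. Lemma 2.8(b) gives $P_{ii}\le\kappa/n$ with $\kappa=325$. Off the diagonal, $\Theta$ equals $s(PDP-PD-DP)$. Each of these three matrices has entries of absolute value at most $\kappa/n$ and squared Frobenius norm at most $\kappa|S|/n$. Hence

$$|\theta_e|\le q:=\frac{3\kappa s}{n}\le\frac{C\Lambda}n,\qquad\sum_e\theta_e^2\le\frac{9\kappa s^2|S|}{n}\le\frac{C\Lambda^2}{n}.\tag{3.5}$$

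By Lemma 3.4 and the hypothesis, $\Lambda\le\sqrt{np}$. Also $np\to\infty$ by (2.3). Thus $q=O(\sqrt{p/n})=o(p)$.

Let $H_1$ contain each pair $e$ independently with probability $q+(1-2q)(a_e-\theta_e)$. This number lies in $[0,2q]$ or in $[1-2q,1]$. It follows that
$$L_{H_1}=nq+(1-2q)(L-\Theta+E),$$
with $E$ as in Lemma 3.2. The graph $H_0$ is the same construction with $\Theta=0$.

*Part (a).* Lemma 3.4 and (3.5) give $nq\rho\le C$. Using also $\rho\le2/\gamma$ and (2.3),
$$\delta\le C\Big(\sqrt{\frac{\log n}\gamma}+\frac{\log n}{\gamma}\Big)\le C\sqrt\eta\le10^{-5}.$$
So Corollary 3.3 applies.

*Part (b).* Work on the event of Lemma 3.2(a). A Fiedler vector $v$ of $H_1$ is a lowest eigenvector of $M-\Theta+E$. Call its eigenvalue $\mu$. Since $x^\top Mx\le2x^\top Lx=s/6$, (3.4) gives
$$\mu\le(1+\delta)\frac s6-\frac s2\le-\frac s4.$$
Moreover, $\frac12v^\top Mv\le v^\top(M+E)v=\mu+v^\top\Theta v\le s$.

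Multiplying the eigenvalue equation by $u^\top$ gives $(\gamma-\mu)\langle u,v\rangle=-u^\top Ev$. Therefore
$$|\langle u,v\rangle|\le\frac{\delta\sqrt{u^\top Mu}\sqrt{v^\top Mv}}{\gamma+s/4}\le\frac{\delta\sqrt{2\gamma s}}{\gamma+s/4}\le\sqrt2\,\delta.$$

*Part (c).* Both flipped graphs have independent edges, with probabilities in $[p,1-p]$ that differ by at most $|\theta_e|$. By (3.5) and Lemma 3.4, their Kullback–Leibler divergence is at most
$$\sum_e\frac{\theta_e^2}{p(1-p)}=O\Big(\frac{\Lambda^2}{np}\Big)=O\Big(\frac{\log n}{np\beta^2}\Big).$$
This is at most $1/50$ when the constant in the hypothesis is large. Pinsker's inequality finishes the proof. ∎

*Proof of Theorem 3.1(a).* Suppose a decoder is correct with probability at least $0.9$ on every twin. On $H_0\triangle F_p$, it outputs a vector with $\sin\angle(\hat u,u)\le0.11$ with probability at least $0.9-1/n$. By part (c), it does so on $H_1\triangle F_p$ with probability at least $0.8-1/n$. By part (b), it is then wrong with probability at least $0.8-2/n$. The same bound holds for some fixed value of $H_1$, so the decoder is not certifying. ∎

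**Remark 3.6.** The twin $H_0$ need not satisfy Assumption 2.7, because its eigenvalues are shifted by about $nq$. However, $H_0\triangle F_p$ has the law of $G\triangle F_{p'}$ with $p'=p+q-2pq=(1+o(1))p$. So the lower bound also has a form without twins: a certifying decoder for $p$ cannot succeed on $G$ itself when the true flipping probability is $p'$.

### 3.4 Removing the bias

In Sections 3.4 and 3.5, $G$ is an *arbitrary* graph and $N=N_p$. We first turn the flipped graph into a complex-weighted graph whose errors have vanishing moments of every order.

Let $r=p/(1-2p)\le1/2$, and let $\psi(\phi)=3/(5-4\cos\phi)\le3$. Define $Y=0$ with probability $1-2r$. Otherwise let $Y=2e^{\mathrm i\phi}$, where $\phi$ has density $(3-\psi(\phi))/(4\pi)$ on $[0,2\pi]$. The function $\psi$ is the Poisson kernel of the disc of radius $2$ at the point $1$. Hence, for every polynomial $f$,

$$\mathbb Ef(Y)=(1+r)f(0)-rf(1).\tag{3.6}$$

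The decoder draws independent copies $Y_e$. It sets $Z_e=Y_e$ if $e$ is absent from the flipped graph, and $Z_e=1-Y_e$ if $e$ is present. Put
$$\tilde L=\sum_eZ_eb_eb_e^\top=L+E,\qquad E=\sum_e\zeta_eb_eb_e^\top,\qquad\zeta_e=Z_e-a_e.$$
Up to a sign determined by $a_e$, the variable $\zeta_e$ equals $Y_e$ with probability $1-p$ and $1-Y_e$ with probability $p$. By (3.6), its $j$-th moment is $\pm(p(1+r)-(1-p)r)=0$. Thus the $\zeta_e$ are independent and

$$\mathbb E\zeta_e^j=0\ \ (j\ge1),\qquad|\zeta_e|\le3,\qquad\Pr[\zeta_e\ne0]\le5p.\tag{3.7}$$

Also $\|E\|\le3n$, by Cauchy–Schwarz.

**Lemma 3.7.** *Let $T_{i,e}$, for $1\le i\le k$, be deterministic operators on a complex Hilbert space with $\|T_{i,e}\|\le\nu$ and $\sum_eT_{i,e}^*T_{i,e}\preceq\sigma^2$. Put $X_i=\sum_e\zeta_eT_{i,e}$. For every fixed unit vector $x$,*
$$\big(\mathbb E\|X_k\cdots X_1x\|^2\big)^{1/2}\le\big(3\sigma\sqrt{5pk}+3\nu k\big)^k.$$

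*Proof.* Expand the product, and group its terms by the partition of $\{1,\dots,k\}$ that records which factors use the same pair. Fix a partition with blocks $I_1,\dots,I_j$. Its contribution is
$$\Sigma=\sum_{\mathbf e}\zeta_{e_1}^{|I_1|}\cdots\zeta_{e_j}^{|I_j|}\,v_{\mathbf e}.$$
Here $\mathbf e=(e_1,\dots,e_j)$ runs over tuples of distinct pairs, and $v_{\mathbf e}$ is the corresponding product of operators applied to $x$.

By (3.7), terms whose tuples have different underlying sets are orthogonal in $L^2$. Each set has $j!$ orderings, so Cauchy–Schwarz gives
$$\mathbb E\|\Sigma\|^2\le j!\,(5p)^j\,9^k\sum_{\mathbf e}\|v_{\mathbf e}\|^2.$$

To bound the last sum, drop distinctness and remove the operators in the order $k,k-1,\dots,1$. If the current position is not the least in its block, use the operator norm, at cost $\nu^2$. If it is the least, its pair occurs in no other remaining factor, so we sum over that pair at cost $\sigma^2$. Hence $\sum_{\mathbf e}\|v_{\mathbf e}\|^2\le\sigma^{2j}\nu^{2(k-j)}$.

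There are at most $\binom kjk^{k-j}$ partitions with $j$ blocks, and $j!\le k^j$. The triangle inequality in $L^2$ and the binomial theorem give the claim. ∎

For $w\in\mathbb C$, put $R_w=(L-w)^{-1}$ and $\beta_w=\max_e\|R_wb_e\|$. Define $\tilde R_w$ and $\tilde\beta_w$ from $\tilde L$ in the same way. These maxima are $\infty$ when the inverse does not exist.

**Lemma 3.8.** *There is an absolute constant $C_1\ge1$ such that, with probability at least $1-1/n$, the following hold for all $w$ with $|w|\le6n$ and $C_1N\beta_w\le1$:*

*(a) $L+tE-w$ is invertible for all $t\in[0,1]$;*

*(b) $\|\tilde R_wx-R_wx\|\le C_1N\beta_w\|R_wx\|$ for $x=u$ and for every $x=b_e$.*

*Proof. A fixed point.* Fix $w$ outside the spectrum of $L$, and put $X=R_wE$ and $K=\lceil\log n\rceil$. The operators $R_wb_eb_e^\top$ satisfy Lemma 3.7 with $\nu=\sqrt2\beta_w$ and $\sigma=\sqrt n\beta_w$. They still do when they act on one factor of a tensor product.

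For $1\le k\le K$, let $m=\lceil K/k\rceil$, so that $K\le km\le2K$. For a fixed unit vector $y$, the tensor $(X^ky)^{\otimes m}$ is a product of $km$ such sums applied to $y^{\otimes m}$. Thus
$$\mathbb E\|X^ky\|^{2m}\le(CN\beta_w)^{2km}.$$
Put $\delta_w=e^{20}CN\beta_w$. By Markov's inequality, for any fixed $y$ and except with probability $n^{-40}$,

$$\|X^ky\|\le\delta_w^k\|y\|.\tag{3.8}$$

*A grid.* Take a square grid of spacing $n^{-10}$ in the disc $|w|\le7n$. By a union bound, with probability at least $1-1/n$, (3.8) holds at all grid points outside the spectrum, for all $k\le K$, and for all $y$ among $u_2,\dots,u_n$, $R_wu$ and the $R_wb_e$.

Consider a grid point with $\delta_w\le1/10$. The basis vectors give $\|X^k\|\le\sqrt n\,10^{-k}$, so $\|X^K\|\le1/2$. For $t\in[0,1]$, the inverse
$$(1+tX)^{-1}=\big(1-(-tX)^K\big)^{-1}\sum_{k=0}^{K-1}(-tX)^k$$
therefore exists and has norm at most $3\sqrt n$. By (2.1), $\|R_w\|\le\sqrt n$. So $(L+tE-w)^{-1}=(1+tX)^{-1}R_w$ has norm at most $3n$. Moreover,
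$$\tilde R_wx-R_wx=\big(1-(-X)^K\big)^{-1}\sum_{k=1}^K(-X)^kR_wx,$$
which has norm at most $3\delta_w\|R_wx\|$ for the vectors $x$ in (b).

*All points.* Define $C_1$ by $C_1N\beta_w=20\delta_w$. Let $w$ be as in the statement, and let $w'$ be a nearest grid point. Since $\|R_w\|\le\sqrt n$, we have $\|R_{w'}x\|\le2\|R_wx\|$ for all $x$. In particular, $\delta_{w'}\le2\delta_w\le1/10$.

All the inverses at $w'$ have norm at most $3n$. They therefore exist at $w$ and change by $O(n^{-8})$, which proves (a). The error in (b) is at most $12\delta_w\|R_wx\|+O(n^{-8})$. Finally, $\|L-w\|\le7n$ implies $\delta_w\|R_wx\|=\Omega(n^{-2})$, which absorbs the last term. ∎

### 3.5 The decoder

Let $\beta_\circ=1/(1000C_1N)$. Call a number $m\in\frac1n\mathbb Z\cap[0,n]$ *accepted* if

- $\tilde\beta_{m+\mathrm iy}\le\beta_\circ$ for all $y\in\frac1n\mathbb Z\cap[0,5n]$, and
- exactly one eigenvalue of $\tilde L$, counted with algebraic multiplicity, has real part below $m$.

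If no number is accepted, the decoder abstains. Otherwise it takes a unit eigenvector $v$ for the leftmost eigenvalue of $\tilde L$. It outputs the longer of $\operatorname{Re}v$ and $\operatorname{Im}v$, normalized.

**Proposition 3.9.** *For every graph $G$, with probability at least $1-1/n$, both of the following hold.*

*(a) If the decoder outputs $\hat u$, then $\sin\angle(\hat u,u)\le3C_1N\beta\le0.01$.*

*(b) If $\beta\le\beta_\circ/10$, then the decoder does not abstain.*

*Proof.* Work on the event of Lemma 3.8. We begin with a counting fact:

$(\ast)$ If $m\in[0,n]$ and $\beta_m\le4\beta_\circ$, then $L$ and $\tilde L$ have equally many eigenvalues with real part below $m$.

Indeed, $\beta_{m+\mathrm iy}\le\beta_m$ for all real $y$, and $\|L+tE\|\le4n$. By Lemma 3.8(a), no eigenvalue of $L+tE$ meets the line $\operatorname{Re}w=m$ as $t$ runs from $0$ to $1$.

*Part (a).* Let $m$ be accepted. We show that $\beta_w\le2\beta_\circ$ at each tested point $w=m+\mathrm iy$, by downward induction on $y$. At $y=5n$, we have $\beta_w\le\sqrt2/(5n)\le2\beta_\circ$.

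Suppose the bound holds at $w$, and let $w'=w-\mathrm i/n$. Since $\|R_w\|\le\sqrt n$, we get $\beta_{w'}\le3\beta_\circ$. Lemma 3.8(b) now applies at $w'$ and gives $\beta_{w'}\le2\tilde\beta_{w'}\le2\beta_\circ$.

Thus $\beta_m\le2\beta_\circ$, and $(\ast)$ gives $\lambda_2<m<\lambda_3$. Then $|\lambda_k-m|\le\gamma_k$ for all $k$, so $\beta\le\beta_m\le2\beta_\circ$.

On the circle $|w-\lambda_2|=\gamma/2$, we have $|\lambda_k-w|\ge\gamma_k/2$ and hence $\beta_w\le2\beta$. By Lemma 3.8(a) and continuity, $\tilde L$ has exactly one eigenvalue inside the circle. It is the leftmost one, by $(\ast)$ at $\lambda_2+\gamma/2$. Its spectral projection $\tilde P=-\frac1{2\pi\mathrm i}\oint\tilde R_w\,dw$ has range $\mathbb Cv$.

Since $\|R_wu\|=2/\gamma$ on the circle, Lemma 3.8(b) yields $\|\tilde Pu-u\|\le2C_1N\beta$. So the component of $v$ orthogonal to $u$ has norm at most $2C_1N\beta$. The same is true of $\operatorname{Re}v$ and $\operatorname{Im}v$, the longer of which has norm at least $1/\sqrt2$.

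*Part (b).* By (2.2), $\gamma\ge n^{-1/2}$. So the middle third of $[\lambda_2,\lambda_3]$ contains some $m\in\frac1n\mathbb Z$. There $|\lambda_k-m|\ge\gamma_k/3$, and hence $\beta_{m+\mathrm iy}\le3\beta$. Lemma 3.8(b) gives $\tilde\beta_{m+\mathrm iy}\le6\beta\le\beta_\circ$ at the tested points. Together with $(\ast)$, this shows that $m$ is accepted. ∎

*Proof of Theorem 3.1(b).* The decoder is certifying by Proposition 3.9(a). If $np\le c/(\beta^2\log n)$, then (2.3) gives $N\beta(H)\le3\sqrt c+9\eta$ for every twin $H$. For small $c$ and $\eta_0$, Proposition 3.9(b) applies to each twin, so $p$ is feasible. The bound on $d_{\rm size}$ follows from Lemma 2.8(a), since $N^2\beta^2=O(np\beta^2\log n+\eta^2)$.

Substituting $p=1/(1+e^\varepsilon)$ in parts (a) and (b) gives the estimate for $\varepsilon^*(G)$. ∎

## 4 Instability of Spectral Clustering when $np=\omega(\gamma/\beta)$

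Like the example of Mukherjee and Suppakitpaisarn, ours has three blocks. We choose their internal degrees so that the second-order effect of flipping reverses the order of the two lowest eigenvectors.

Fix $a>0$. Let $n$ be divisible by $8$, and let $d,\ell$ be integers with
$$n^a\le d\le n/8,\qquad d=o(\ell^2),\qquad\ell\log n=o(d).$$
Partition $V$ into $V_0,V_1,V_2$, of sizes $n/2,n/4,n/4$. The graph $G_{d,\ell}$ consists of

- a $2d$-regular graph on $V_0$, and $d$-regular graphs on $V_1$ and $V_2$, whose nontrivial adjacency eigenvalues are all $o(d)$ in absolute value;
- an $\ell$-regular bipartite graph between $V_1$ and $V_2$;
- edges giving each vertex of $V_0$ one neighbor in $V_1$ and one in $V_2$, and each vertex of $V_1\cup V_2$ two neighbors in $V_0$.

The internal graphs exist by Tikhomirov and Youssef (2019): for $m^a\le k\le m/2$, a random $k$-regular graph on $m$ vertices has nontrivial eigenvalues $O_a(\sqrt k)$ with high probability.

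**Theorem 4.1.** *Let $G=G_{d,\ell}$.*

1. *$G$ satisfies Assumption 2.7, with $\eta=o(1)$, $\gamma=\Theta(\ell)$ and $\beta=\Theta(1/d)$. Both its sparsest cut and $\mathcal{SC}_2(G)$ are $(V_0,V_1\cup V_2)$.*
2. *If $p\le1/4$, $np=\omega(d\ell)$ and $np\log n=o(d^2)$, then with probability $1-o(1)$,*
$$d_{\rm size}(\mathcal{SC}_2(G),\mathcal{SC}_2(G\triangle F_p))\ge n/2-o(n).$$
*In the same range, with probability $1-o(1)$, the sign cut of the decoder of Section 3.5 is at distance $o(n)$ from $\mathcal{SC}_2(G)$.*

*Proof of (1).* The unit vectors
$$u=\frac{\mathbf 1_{V_0}-\mathbf 1_{V_1\cup V_2}}{\sqrt n},\qquad v=\frac{\mathbf 1_{V_1}-\mathbf 1_{V_2}}{\sqrt{n/2}}$$
are eigenvectors of $L$, with eigenvalues $4$ and $2\ell+2$. Let $U$ be their span, and let $W$ be the space of vectors summing to zero on each block. Let $D$ be the diagonal matrix equal to $2d$ on $V_0$ and to $d$ elsewhere.

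Both $L$ and $D$ preserve $W$, and $\|L-D\|=o(d)$ on $W$. So $\lambda_2=4$, $\lambda_3=2\ell+2$, and all remaining eigenvalues are $\Theta(d)$. As $\Delta=2d+2$, we get $\eta=\Theta(d/\ell^2)=o(1)$ and $\Delta\ge10\lambda_3\log n$.

Next, $\beta^2=O(1/(n\ell^2)+1/d^2)=O(1/d^2)$, and (2.2) gives the matching lower bound. Finally, $n\alpha_G(S)=y_S^\top Ly_S\ge4$, with equality only if $y_S=\pm u$. Hence $(V_0,V_1\cup V_2)$ is the unique sparsest cut, and the sweep over $u$ finds it. ∎

*Proof of (2).* The claim about the decoder follows from Theorem 3.1(b). For spectral clustering, (3.2) reduces the problem to the lowest eigenvector of $L+E$, where $E=\sum_e\xi_eb_eb_e^\top$ is real and each $\xi_e$ has variance $\tau=p(1-p)/(1-2p)^2$. Put
$$s=n\tau/d=\omega(\ell).$$
All estimates below hold with probability $1-o(1)$.

*Reduction to two dimensions.* Lemma 2.6 gives $\|E\|=O(N_p)=o(d)$. So the least eigenvalue $\mu$ of $L+E$ has $|\mu|=o(d)$. Let $P_U,P_W$ be the orthogonal projections onto $U,W$, and let $Q=P_W(L+E-\mu)P_W$. On $W$, we have $Q^{-1}=(1\pm o(1))D^{-1}$ in the positive semidefinite order. For $z\in U$, define
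$$\Phi(z)=z^\top(L+E)z-(P_WEz)^\top Q^{-1}(P_WEz).$$
Completing the square gives
$$\Phi(z)-\mu\|z\|^2=\min_{z'\in W}(z+z')^\top(L+E-\mu)(z+z')\ge0.$$
Write a lowest eigenvector as $y+y'$, with $y\in U$ and $y'\in W$. Then $y'=-Q^{-1}P_WEy$, so $\|y'\|=o(\|y\|)$. Also, $y/\|y\|$ minimizes $\Phi$ over the unit vectors of $U$.

*The bias.* Fix a unit vector $z=u\cos\phi+v\sin\phi$. Its entries are $O(n^{-1/2})$. The coordinate $(Ez)_i=\sum_{j\ne i}\xi_{\{i,j\}}(z_i-z_j)$ has variance $\tau(nz_i^2+1)$. Therefore

$$\mathbb E\|D^{-1/2}Ez\|^2=n\tau\,z^\top D^{-1}z+\tau\operatorname{tr}D^{-1}=s\Big(\frac32\cos^2\phi+\frac74\sin^2\phi\Big).\tag{4.1}$$

To see that this quantity concentrates, write $Ez=A\xi$, where $A$ has columns $b_e\langle b_e,z\rangle$, and put $T=A^\top D^{-1}A$. We have $\|A\|^2\le n\max_e\langle b_e,z\rangle^2=O(1)$ and $\operatorname{rank}T\le n$. Thus $\|T\|_F^2=O(n/d^2)$. Also $T_{ee}=O(1/(nd))$ and $\mathbb E\xi_e^4\le4\tau$. Hence
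$$\operatorname{Var}(\xi^\top T\xi)\le2\tau^2\|T\|_F^2+4\tau\sum_eT_{ee}^2=O\Big(\frac{n\tau^2+\tau}{d^2}\Big)=o(s^2).$$

Both $u^\top Ez$ and $v^\top Ez$ are centered with variance $O(\tau)$. So $\|P_UEz\|=o(\sqrt s)$, and replacing $Ez$ by $P_WEz$ changes $\|D^{-1/2}Ez\|^2$ by $o(s)$. Since $z^\top Lz=O(\ell)$, we also have $z^\top(L+E)z=o(s)$.

Apply these estimates at $u$, $v$ and $(u+v)/\sqrt2$. These three values determine the quadratic form $\Phi$. Uniformly in $\phi$, we obtain
$$\Phi(z)=-s\Big(\frac32+\frac14\sin^2\phi+o(1)\Big).$$
Hence every Fiedler vector of $G\triangle F_p$ is within $o(1)$ of $\pm v$.

*The sweep.* After discarding $o(n)$ vertices, the sweep visits the blocks in the order $V_2,V_0,V_1$, or in the symmetric reverse order. A prefix is then a subset of $V_2$, or $V_2$ with part of $V_0$, or $V_2\cup V_0$ with part of $V_1$. Each such set differs from both $V_0$ and $V_1\cup V_2$ in at least $n/4$ vertices. ∎

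Up to a logarithmic factor, no well-clustered graph loses its Fiedler vector earlier.

**Proposition 4.2.** *Let $G$ satisfy Assumption 2.7, and let $p\le1/4$ satisfy $np\log n\le c\gamma/\beta$. With probability at least $1-1/n$, the Fiedler vectors of $G$ and $G\triangle F_p$ satisfy $\sin\angle\le0.01$. In particular, this holds when $np\log n\le c\beta^{-3/2}$.*

*Proof.* Apply Lemma 3.2(c) to (3.2) with $q=p$. By (3.1) and (2.3), $\delta\le C(\sqrt c+\eta)\le10^{-5}$. The last statement follows from
$$\gamma^2\ge\frac{\lambda_3^2}4\ge\frac{\Delta}{40\eta}\ge2\Delta\ge\frac1\beta.\qquad∎$$

We can now read off Theorem 1.2. Since $n\beta^{3/2}=n^{1/4}(n\beta^2)^{3/4}$, Proposition 4.2 and Theorem 3.1 show that the budget $\frac14\log n+\frac34\varepsilon^*(G)+O(\log\log n)$ suffices.

Conversely, take $n^a\le d\le\lceil\sqrt n\log n\rceil$ and $\ell=\lceil\sqrt{d\log n}\rceil$. Then $\varepsilon^*(G_{d,\ell})=\log(n/d^2)\pm O(\log\log n)$. Spectral clustering fails at $np=d^{3/2}\log n$, which corresponds to the budget $\frac14\log n+\frac34\varepsilon^*(G_{d,\ell})\pm O(\log\log n)$.

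At $d=\lceil\sqrt n\log n\rceil$, Theorem 4.1 covers every $p\in[n^{-1/4}\log^3n,\,1/4]$. On these graphs, the decoder recovers the clusters with budget $\log3$, while spectral clustering fails at every budget from $\log 3$ to $(\frac14-o(1))\log n$.

## 5 Concluding Remarks

For every graph satisfying Assumption 2.7, the shifted biharmonic diameter determines the budget that edge flipping needs for certifying the Fiedler vector, up to $\log\log n+O(1)$. Using the Fiedler vector of the flipped graph directly can cost an extra $(\frac14+o(1))\log n$, and never costs more.

The graph-by-graph lower bound is specific to the Fiedler vector and to certifying decoders. It does not exclude a smaller budget for an algorithm that seeks only the sparsest cut, or that is promised a well-clustered input. Characterizing those budgets for each graph remains open, as do closing the $\log\log n$ gap and treating more than two clusters. Our constants are not optimized, and we have not tested the decoder on real networks.
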